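# Near-Optimal Policies for Heavily Loaded Queueing Networks from Cost-to-Go Approximations with Small Relative Error

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Performance bounds for the linear programming approach to approximate dynamic programming multiply the approximation error by the horizon $H=\alpha/(1-\alpha)$ or by its square. We remove this factor for open Markovian multiclass queueing networks with linear holding costs and loads at most one. Errors and losses are measured relative to $J^*+H^{3/2}$, which has the order of the optimal cost $J^*$ when some station is critically loaded. Suppose a feasible point of the approximate linear program has relative error at most $\delta$, where $\delta$ is small and at least $H^{-1/8}$. Then an iterative choice of the cost vector gives a policy with relative loss $O(\delta^{1/3}\log(1/\delta))$. If the features merely approximate $J^*$ with relative error $\varepsilon$ in a similar range, a second linear program gives relative loss $O(\varepsilon^{1/9}\log^2(1/\varepsilon))$. The features need only have polynomial growth, and the constants depend only on the number of classes, the routing and the holding costs. The policy solves one deterministic problem per review period. The usual greedy policy can fail for every cost vector. We do not bound the time needed to solve the linear programs.**

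## I. Introduction

The approximate linear program (ALP) of Schweitzer and Seidmann [2] fits a linear combination of features to the optimal cost-to-go function of a Markov decision process. De Farias and Van Roy [3] bounded its approximation error. De Farias and Weber [1], following [4], turned this into a guarantee for the greedy policy by making the cost vector equal to the state distribution of that policy. Their bound multiplies the error of the architecture by $(1-\alpha)^{-2}$, and they asked for a stronger one.

The weakness is most serious in their own application, the control of queueing networks. Even an architecture that is accurate to one percent yields a useless guarantee once the horizon is long. Later work has relaxed the constraints [6], reduced them to a core set [7], and given a convergent rule for the cost vector [5], but the policy bounds still grow with the horizon. So does Van Roy's bound for state aggregation [8], which has a single factor $(1-\alpha)^{-1}$. Veatch [9] studies the accuracy of the ALP's lower bound on the average cost of a network. Braverman, Gurvich and Huang [10] obtain relative bounds from estimates on the derivatives of the solution of an approximating differential equation.

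We show that in a heavily loaded network a small *relative* error in the cost-to-go is enough for a small *relative* loss, however long the horizon. No smoothness of the features or of the cost-to-go is assumed, and there may be any number of bottlenecks.

The main step is a new way of extracting a policy from an approximation. Once per review period, the controller advances a virtual state by solving a deterministic problem. In that problem the noise observed during the *previous* period stands in for the noise of the coming one. The virtual system therefore acts with hindsight, and the real network can follow it using a small safety stock. We then align the cost vector with the distribution of the virtual states, in the spirit of [1].

Review periods and safety stocks come from Harrison's BIGSTEP method [11]. Policies with safety stocks are known to be asymptotically optimal on the fluid scale [12], and in heavy traffic under complete resource pooling [13], [14]. Budhiraja and Ghosh [15] prove convergence of value functions for a class of networks with several bottlenecks, by translating near-optimal controls of the Brownian model. Our policy needs only approximate values, and its guarantee is nonasymptotic. It also draws on two older ideas: following a virtual guide [17], and acting on expected flows behind a square-root buffer [16].

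## II. Queueing networks and the ALP

### A. The approximate linear program

There are $n$ job classes, and the state space is $S=\mathbb Z_+^n$. Jobs of class $i$ arrive in a Poisson stream of rate $\lambda_i\ge0$. The controller chooses an allocation $u$ from a compact convex set $U\subset[0,1]^n$ that is closed under lowering coordinates toward zero. The usual case is that the $u_i$ at each station sum to at most one. An admissible policy sets $u_i=0$ when buffer $i$ is empty.

Class $i$ completes service at rate $\mu_iu_i$, with $\mu_i>0$. The job then joins class $j$ with probability $P_{ij}$, and otherwise leaves. The matrix $P$ has spectral radius less than one.

Index the possible events (arrivals, transfers and departures) by $e$. Event $e$ changes the state by $v_e\in\{-1,0,1\}^n$ and has rate $\kappa_e(u)$. Time is scaled so that $\sum_i(\lambda_i+\mu_i)\le1$. The drift is

$$d(u)=\sum_ev_e\kappa_e(u)=\lambda-(I-P^T)\,\mathrm{diag}(\mu)\,u .$$

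We assume throughout that the load is at most one, meaning that $d(\rho)=0$ for some $\rho\in U$.

Holding costs satisfy $0<h_i\le1$. For a horizon $H\ge1$, the cost of a policy $\pi$ is

$$J_\pi(x)=E_x\int_0^\infty e^{-t/H}\,h^TX(t)\,dt .$$

The optimal cost $J^*$ is attained by a stationary policy. Uniformization gives a discrete-time problem with discount factor $\alpha=H/(H+1)$.

Let $\Phi=[\phi_1|\cdots|\phi_K]$ be features of polynomial growth, and let $(L_uJ)(x)=\sum_e\kappa_e(u)\,[J(x+v_e)-J(x)]$. For a distribution $c$ on $S$, called the cost vector, the ALP is

$$\max_r\ c^T\Phi r\quad\text{such that}\quad \frac{\Phi r(x)}{H}\le h^Tx+(L_u\Phi r)(x)\ \text{ for all $x$ and all admissible $u$}.\tag{1}$$

By Dynkin's formula, every feasible $r$ satisfies $\Phi r\le J^*$.

The initial distribution $\nu$ and all cost vectors have finite moments of every order. We write $|\cdot|$ for the maximum norm and $\mathbf 1$ for the vector of ones. The letter $C$ denotes constants that depend only on $n$, $P$ and $h$, and may change from line to line. The constants $C_1,C_2,\delta_0,\varepsilon_0$ have the same dependence.

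### B. Known performance bounds

For finite state spaces, with the constant function in the span of $\Phi$, the result of [1] is the existence of a cost vector and a solution whose greedy policy $\pi$ satisfies

$$\nu^T(J_\pi-J^*)\le\frac{2}{(1-\alpha)^2}\min_r\|J^*-\Phi r\|_\infty .\tag{2}$$

In a heavily loaded network, queues have length of order $\sqrt H$, and $J^*$ has order $H^{3/2}$. An error of relative size $\varepsilon$ on these states becomes, in a bound like (2), a relative loss of order $\varepsilon H^2$. A bound with the scaling of [8] gives $\varepsilon H$.

We measure errors and losses against

$$\Psi(x)=J^*(x)+H^{3/2}.$$

In heavy traffic this is equivalent to measuring them against $J^*$.

*Proposition 1:* Suppose that $w\in[0,1]^n$ satisfies $w^Td(u)\ge-a/\sqrt H$ for all $u\in U$, where $a\ge 0$, and that $\sum_i\lambda_iw_i^2\ge s^2>0$. Then $\Psi\le C'J^*$ for $H\ge H_0$. If also $\min_iw_i>0$, then $H|x|\le C'\Psi(x)$. Here $C'$ and $H_0$ may also depend on $a$ and $s$, and in the second claim on $\min_iw_i$.

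The hypothesis holds when some station has load $1-O(H^{-1/2})$. Take $w_i$ proportional to the expected work that a job of class $i$ still requires from that station.

## III. Performance bounds in terms of relative error

### A. The replay policy

It is convenient to allow service at empty buffers. Given any nonanticipating allocation with values in $U$, let each event $e$ occur at rate $\kappa_e(u(t))$ regardless of the state. When a service is completed at an empty buffer, a dummy job is created and routed like any other. We call the result the *padded network* and write $\hat X$ for its state.

The real network can shadow the padded one. When it has no job of class $i$, it idles the share $u_i$ and simulates the corresponding events. Then $X(t)\le\hat X(t)$ at all times, so the real cost $J_\pi$ is at most the padded cost $\hat J_\pi$.

Fix an integer period length $\ell\le H$, and put

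$$\theta=\ell/H,\qquad\gamma=e^{-\theta},\qquad b=\sqrt\ell\,\log(1/\theta).$$

A *plan* is a function $u:[0,\ell)\to U$ that is constant between consecutive integers. Its mean displacement is $D_u(t)=\int_0^td(u(s))\,ds$. When the plan is executed, its *noise* $M(t)$ is the sum of the jumps $v_e$ that occur by time $t$, minus $D_u(t)$. The controller observes this noise.

*Definition 1 (move):* Given $y\in S$ and $m\in\mathbb R^n$, a move is a plan $u$ together with a vector $z\in[0,\ell+|m|+1]^n$ such that

$$f(t):=y+z+b\mathbf 1+D_u(t)\ge0\ \text{ on }[0,\ell],\qquad y':=y+z+D_u(\ell)+m\in S .$$

Its cost is $q=\int_0^\ell e^{-t/H}h^Tf(t)\,dt$.

Here $f$ is the planned path of the queues, $b$ is a safety stock, and $z$ represents extra dummy jobs.

*Definition 2 (replay policy):* Let $J:S\to\mathbb R$. Period $k$ is the interval $[k\ell,(k+1)\ell)$, and $M_k$ is its noise. Before starting, simulate the noise $M_{-1}$ of the constant plan $\rho$, and set $y_0=X(0)$. At the start of each period $k\ge0$:

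1. Among the moves for $y=y_k$ and $m=M_{k-1}(\ell)$, choose by a fixed rule one that minimizes $q+\gamma J(y')$ to within $H^{11/8}$.
2. Execute its plan, and set $y_{k+1}=y'$.

The *review distribution* of this policy is

$$c(J)=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\,\mathrm{Law}(y_k),\qquad y_0\sim\nu .$$

Step 1 involves no expectations. For each candidate $y'$ it is a convex problem, and a linear program if $U$ is a polytope. If $J$ extends to a convex function with Lipschitz constant $O(H)$, one can solve a single convex program and round $y'$. The rounding costs $O(H)$, which is within the tolerance for large $H$.

*Theorem 1 (Performance bound for the replay policy):* There is $\delta_0>0$ with the following property. Let $H^{-1/8}\le\delta\le\delta_0$ and $\ell=\lceil\delta^{2/3}H\rceil$. Let $J$ have polynomial growth and satisfy

$$J\le J^*+\delta\Psi,\qquad c(J)^T(J^*-J)\le\delta\,c(J)^T\Psi .\tag{3}$$

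Then the replay policy $\pi$ for $J$ satisfies

$$\nu^T(J_\pi-J^*)\le\nu^T(\hat J_\pi-J^*)\le C\,\delta^{1/3}\log(1/\delta)\ \nu^T\Psi .\tag{4}$$

In particular, if $|J(x)-J^*(x)|\le\delta\Psi(x)$ for all $x$, then (4) holds at every initial state. The function $J$ need not come from a linear program.

### B. Choice of the cost vector

Feasible points of (1) satisfy the first condition in (3). The second asks for accuracy under the distribution that $J$ itself induces, which is the circularity treated in [1] by Brouwer's theorem. We average the induced distributions instead, following the use of no-regret learning in [18].

Let $R$ be the feasible set of the program. For $j=1,\dots,N$, define

$$r_j=\arg\max_{r\in R}\Big\{\sum_{i<j}c_i^T\Phi r-\frac{\sqrt N}{2}\|r\|_2^2\Big\},\qquad c_j=c(\Phi r_j).\tag{5}$$

Thus $r_j$ solves a smoothed ALP whose cost vector is the average of the earlier review distributions. Only the $K$-dimensional vectors $\Phi^Tc_j$ are needed. Let $B=\sup_J\|\Phi^Tc(J)\|_2$, which is finite by (11) below.

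*Theorem 2 (Performance bound for the ALP):* Let $\delta$ and $\ell$ be as in Theorem 1. Suppose that some $\bar r$ feasible for (1) satisfies $\Phi\bar r\ge J^*-\frac\delta2\Psi$, and that

$$\sqrt N\ge\frac{\|\bar r\|_2^2+2B^2}{\delta H^{3/2}} .\tag{6}$$

Then at least one of the replay policies for $\Phi r_1,\dots,\Phi r_N$ satisfies (4).

The right side of (4) involves no Lyapunov function and does not depend on the policy produced.

### C. Architectures with small relative error

Theorem 2 requires an accurate approximation that is also feasible. Making an arbitrary approximation feasible for (1) can multiply its error by $H$. We avoid this by imposing the constraints over whole periods.

For a plan $u$, let

$$G_u(x)=E_{x,u}\int_0^\ell e^{-t/H}h^T\hat X(t)\,dt .$$

Given $\eta>0$, the *review LP* maximizes $c^T\Phi r$ subject to

$$\Phi r(x)\le(1+\eta)G_u(x)+\eta\,\ell\sqrt H+\gamma\,E_{x,u}\Phi r(\hat X(\ell))\quad\text{for all $x$ and all plans $u$}.\tag{7}$$

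Like (1), it has $K$ variables and infinitely many linear constraints.

*Theorem 3 (General performance bound):* There are positive $\varepsilon_0,C_1,C_2$ with the following property. Let $H^{-1/8}\le\varepsilon\le\varepsilon_0$, and suppose that some $\bar r\in\mathbb R^K$ satisfies

$$|J^*(x)-\Phi\bar r(x)|\le\varepsilon\Psi(x)\quad\text{for all }x .$$

Let $R$ be the set defined by (7) with period $\lceil\varepsilon^{2/3}H\rceil$ and $\eta=C_1\varepsilon^{1/3}$. Put $\delta=C_2\varepsilon^{1/3}\log(1/\varepsilon)$. Run (5) with replay policies of period $\lceil\delta^{2/3}H\rceil$ and with $N$ as in (6). Then at least one of the $N$ policies satisfies

$$\nu^T(J_\pi-J^*)\le C\,\varepsilon^{1/9}\log^2(1/\varepsilon)\ \nu^T\Psi .\tag{8}$$

### D. Features defined on a partition

De Farias and Weber [1] observed that for features defined on a partition the ALP has a greatest feasible point. Their argument applies to (7), and makes the iteration unnecessary.

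*Proposition 2:* In the setting of Theorem 3, let the features be nonnegative and nonzero, with disjoint supports. Then the review LP has the same unique solution $r^*$ for every strictly positive cost vector. The replay policy for $\Phi r^*$ satisfies (8) at every initial state.

This gives a guarantee that makes no assumption about the approximability of $J^*$.

*Corollary 1:* Assume the hypotheses of Proposition 1 with $\min_iw_i>0$. Let $H\ge H_0$ and $H^{-1/8}\le\varepsilon\le\varepsilon_0$. There is an explicit partition architecture with at most $(C'\varepsilon^{-1}\log H)^n$ features for which the policy of Proposition 2 satisfies

$$J_\pi(x)\le\big(1+C'\varepsilon^{1/9}\log^2(1/\varepsilon)\big)\,J^*(x)\quad\text{for all }x .$$

With $\varepsilon=1/\log H$, one linear program with polylogarithmically many variables yields an asymptotically optimal policy for any such network.

## IV. An example in which every cost vector fails

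We show that Theorem 2 is false for the ordinary greedy policy, which minimizes $L_u\Phi r(x)$ over admissible $u$.

Consider two single-server stations in series, with arrival rate $1/4$, service rates $\mu_1=1/2$ and $\mu_2=1/4$, and $h=(1,1)$. Let $V(k)$ be the discounted cost of a single queue with arrival and service rates $1/4$, started with $k$ jobs:

$$V(k)=Hk+\frac{H\beta^{k+1}}{1-\beta},\qquad\text{where }\ \frac{(1-\beta)^2}{\beta}=\frac4H,\quad 0<\beta<1 .$$

Use two features: the constant function and

$$\phi(x)=V(x_1+x_2)-x_1-H .$$

Since $V$ is increasing, $V(x_1+x_2)$ satisfies the constraints of (1). So does $\phi$, because the drift of $-x_1$ is at least $-1$.

The function $\phi$ is also accurate. Operate both stations without idling. Let $A$ count arrivals, and let $S_1,S_2$ count potential services. The departures from the first station by time $t$ number

$$S_1(t)-\sup_{s\le t}\big(S_1(s)-A(s)-x_1\big)^+ .$$

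Substitute this in the same reflection formula for the second station. The services lost there by time $t$ exceed those lost by the single queue, driven by $A$ and $S_2$, by at most

$$\sup_{s'\le s\le t}\big[(S_2-S_1)(s)-(S_2-S_1)(s')\big].$$

This is the running maximum of a queue with load $1/2$, and its mean is $O(\log(t+2))$. Hence $J^*(x)\le V(x_1+x_2)+O(H\log H)$. Since $Hx_1\le V(x_1+x_2)\le J^*(x)$, we obtain

$$0\le J^*-\phi\le O(H^{-1/2}\log H)\,\Psi .$$

For large $H$, Theorem 2 with $\delta=H^{-1/8}$ therefore gives a policy whose cost from the empty state is $(1+o(1))J^*(0)=O(H^{3/2})$.

Now take any cost vector and any optimal solution $a_0+a_1\phi$ of (1). Feasible constants are nonpositive, while $\phi>0$ for large $H$, so $a_1\ne0$. If $a_1>0$, a service at the first station raises the approximation, and the greedy policy never serves there. If $a_1<0$, the same holds at the second station. In both cases no job ever leaves a network that starts empty, and the cost is $H^2/4$.

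## V. Proofs of the results in Sections II, III-A and III-B

We first record two facts about the noise. Under any nonanticipating allocation it has the representation [20, Ch. 6]

$$M(t)=\sum_ev_e\,\tilde\Pi_e\Big(\int_0^t\kappa_e(u(s))\,ds\Big),\qquad\tilde\Pi_e(s)=\Pi_e(s)-s,$$

where the $\Pi_e$ are independent Poisson processes of rate one.

For $|\omega|\le1$, the process $\exp(\omega M_i(t)-\omega^2t)$ is a supermartingale. Taking $\omega=\pm t^{-1/2}$ gives, for $t\ge1$,

$$\Pr\Big(\sup_{s\le t}|M(s)|\ge a\sqrt t\Big)\le2n\,e^{1-a}.\tag{9}$$

In particular, $\bar M=\sup_{t\le\ell}|M(t)|$ satisfies

$$E\bar M\le C\sqrt\ell,\qquad E(\bar M-b)^+\le C\theta\sqrt\ell .\tag{10}$$

We will also use $1-\gamma\ge\theta/2$.

Next, write $F(t)=x+\int_0^td(u(s))\,ds+M(t)$. Each coordinate of the padded state is the reflection of the same coordinate of $F$:

$$\hat X_i(t)=F_i(t)+\sup_{s\le t}\big(-F_i(s)\big)^+ .$$

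This gives a *comparison principle*: if $Z\ge0$ is nondecreasing and $F+Z\ge0$, then $\hat X\le F+Z$. It holds path by path, so $Z$ need not be adapted.

*Lemma 1:* For all $x,z\in S$ and every plan $u$:

(a) $J^*(x)\le J^*(x+z)\le J^*(x)+H\,h^Tz$;

(b) $J^*(x)\le G_u(x)+\gamma E_{x,u}J^*(\hat X(\ell))$;

(c) $\theta\,\Psi(x)\le C\big(G_u(x)+\ell\sqrt H\big)$.

*Proof:* For the first inequality in (a), shadow the optimal policy from $x+z$, treating the extra jobs as dummies. For the second, never serve the extra jobs.

Now follow the plan up to a time $t\le\ell$, and act optimally afterwards. By (a) and $X\le\hat X$,

$$J^*(x)\le G_u(x)+e^{-t/H}E_{x,u}J^*(\hat X(t)).$$

The case $t=\ell$ is (b).

Under the constant allocation $\rho$, the comparison principle gives $\hat X(t)\le x+2\sup_{s\le t}|M(s)|\,\mathbf 1$. With (9), this shows that $J^*(x)\le H\,h^Tx+CH^{3/2}$ for every $x$. Hence, for every $t\le\ell$,

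$$J^*(x)\le G_u(x)+H\,E_{x,u}h^T\hat X(t)+CH^{3/2}.$$

The average of $E_{x,u}h^T\hat X(t)$ over $t\in[0,\ell]$ is at most $3G_u(x)/\ell$. This proves (c). ■

For the replay policy, write $u_k,z_k,f_k,q_k$ for the data of the $k$th move, and $D_k$ for $D_{u_k}$. Put $u_{-1}=\rho$, $D_{-1}=0$ and $q_{-1}=0$. Since $|d(u)|\le1$,

$$|y_{k+1}|\le|y_k|+2\ell+2\bar M_{k-1}+1 .\tag{11}$$

By (9), every moment of $y_k$ grows at most polynomially in $k$, uniformly in $J$. Thus all the discounted sums below converge absolutely. Let

$$W=\sum_{k\ge0}\gamma^kEq_k$$

be the cost of the virtual system. The next lemma shows that the network follows this system.

*Lemma 2:* $\ \nu^T\hat J_\pi\le W+CH(b+\sqrt\ell)$.

*Proof:* For $t\in[0,\ell)$ we have

$$F(k\ell+t)=y_0+\sum_{j=0}^{k-1}\big(D_j(\ell)+M_j(\ell)\big)+D_k(t)+M_k(t),$$

$$y_k=y_0+\sum_{j=0}^{k-1}\big(z_j+D_j(\ell)+M_{j-1}(\ell)\big).$$

The noise terms telescope when we subtract, leaving

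$$F(k\ell+t)+\sum_{j=0}^kz_j+b\mathbf 1=f_k(t)+M_k(t)+M_{k-1}(\ell)-M_{-1}(\ell).$$

Let $Y_k=\max_{-1\le j\le k}\bar M_j$. On period $k$, put $Z=\sum_{j\le k}z_j+(b+3Y_k)\mathbf 1$. This process is nondecreasing, and $F+Z\ge f_k\ge0$. The comparison principle gives

$$\hat X(k\ell+t)\le f_k(t)+6Y_k\mathbf 1 .$$

Since $Y_k\le b+\sum_{j=-1}^k(\bar M_j-b)^+$, (10) gives $EY_k\le b+C(k+2)\theta\sqrt\ell$. Therefore $\ell\sum_k\gamma^kEY_k\le CH(b+\sqrt\ell)$. ■

The virtual system is driven by the noise of the previous plan. The law of that noise depends on the plan, so it differs from the noise an optimal policy would generate. The next lemma couples the two.

Let $\mathcal G_k$ be the information available when the plan $u_{k-1}$ has been chosen but not yet executed, with $\mathcal G_0=\sigma(y_0)$. It determines $y_k$, $u_{k-1}$ and $q_{k-1}$. Write $E_k$ for expectation given $\mathcal G_k$. Conditionally on $\mathcal G_k$,

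$$m:=M_{k-1}(\ell)=\sum_ev_e\tilde\Pi_e(a_e),\qquad a_e=\int_0^\ell\kappa_e(u_{k-1}(t))\,dt,$$

where the $a_e$ are constants and the $\Pi_e$ are fresh Poisson processes.

For the analysis only, run an optimal policy from $y_k$ for time $\ell$, driven by the same $\Pi_e$. Write its state as $X^*(t)=y_k+D^*(t)+M^*(t)$, where $D^*$ is the integrated drift. Let $a_e^*$ be its integrated rates at time $\ell$. Then

$$E_k\Big[\int_0^\ell e^{-t/H}h^TX^*(t)\,dt+\gamma J^*(X^*(\ell))\Big]=J^*(y_k).\tag{12}$$

*Lemma 3:* $\ H\,E_k|m-M^*(\ell)|\le CH^{-1/8}\big(\Psi(y_k)+q_{k-1}\big)$.

*Proof:* Let $0<\omega\le1$. Since $\exp(\pm\omega\tilde\Pi_e(s)-\omega^2s)$ is a supermartingale, $\sup_s(\pm\tilde\Pi_e(s)-\omega s)$ exceeds $x$ with probability at most $e^{-\omega x}$. Its mean is thus at most $1/\omega$. Apply this forwards and backwards from the fixed point $a_e$:

$$E_k\sup_{s\ge0}\big(|\tilde\Pi_e(s)-\tilde\Pi_e(a_e)|-\omega|s-a_e|\big)\le4/\omega .$$

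Evaluating at the random point $s=a_e^*$ and summing over $e$ gives

$$E_k|m-M^*(\ell)|\le C/\omega+\omega\,E_k\sum_e|a_e-a_e^*| .\tag{13}$$

Arrival events contribute nothing to the last sum. For service events, the formula for the drift gives

$$\sum_e|a_e-a_e^*|=\big\|(I-P^T)^{-1}\big(D^*(\ell)-D_{k-1}(\ell)\big)\big\|_1\le C\big(|D^*(\ell)|+|D_{k-1}(\ell)|\big).\tag{14}$$

We bound the two displacements by the corresponding costs. Let $g:[0,\ell]\to\mathbb R_+^n$ have 1-Lipschitz coordinates. The number $p=|g_i(\ell)-g_i(0)|$ is at most $\ell$, and $g_i\ge p$ at one endpoint, so $\int_0^\ell g_i\ge p^2/2$. Consequently

$$|g(\ell)-g(0)|^2\le C\int_0^\ell e^{-t/H}h^Tg(t)\,dt .$$

Taking $g=f_{k-1}$ gives $|D_{k-1}(\ell)|^2\le Cq_{k-1}$, which also holds trivially for $k=0$. Next take $g=y_k+D^*+\bar M^*\mathbf 1$, which lies between $0$ and $X^*+2\bar M^*\mathbf 1$. With (10) and (12), this gives $E_k|D^*(\ell)|^2\le C\Psi(y_k)$.

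Finally, use $|D|\le H^{3/4}+H^{-3/4}|D|^2$ in (14), and take $\omega=H^{-3/8}$ in (13). We obtain

$$H\,E_k|m-M^*(\ell)|\le CH^{11/8}+CH^{-1/8}\big(\Psi(y_k)+q_{k-1}\big).$$

Since $H^{11/8}\le H^{-1/8}\Psi$, the lemma follows. ■

*Lemma 4:* If $H^{-1/8}\le\delta\le1$ and $J\le J^*+\delta\Psi$, then

$$E_k\big[q_k+\gamma J(y_{k+1})\big]\le J^*(y_k)+C\delta\big(\Psi(y_k)+q_{k-1}\big)+C\ell(b+\sqrt\ell).$$

*Proof:* We turn each realization of $X^*$ into a move for $(y_k,m)$.

Let $\tilde u$ be the average of the optimal allocation over each unit interval. It is a plan because $U$ is convex. The paths $D_{\tilde u}$ and $D^*$ agree at the integers and are 1-Lipschitz, so they differ by at most one. Put

$$\zeta=1+\big\lceil\,|m-M^*(\ell)|+(\bar M^*-b)^+\big\rceil,\qquad\tilde z=\zeta\mathbf 1+M^*(\ell)-m .$$

Then $\big(1+(\bar M^*-b)^+\big)\mathbf 1\le\tilde z\le2\zeta\mathbf 1$. The path and endpoint of the pair $(\tilde u,\tilde z)$ therefore satisfy

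$$0\le\tilde f(t)\le X^*(t)+(\bar M^*+b+1+2\zeta)\mathbf 1,\qquad\tilde y'=X^*(\ell)+\zeta\mathbf 1\in S .$$

If a coordinate of $\tilde z$ exceeds $\ell+|m|+1$, lowering it by one keeps the path nonnegative and the endpoint in $S$. Repeating this yields a move whose path and endpoint are at most $\tilde f$ and $\tilde y'$.

We have $J\le(1+\delta)J^*+\delta H^{3/2}$. By Lemma 1(a), the objective of this move is at most

$$\int_0^\ell e^{-t/H}h^TX^*(t)\,dt+(1+\delta)\gamma J^*(X^*(\ell))+\delta H^{3/2}+C\ell(\bar M^*+b)+CH\zeta .$$

On every realization, the move chosen by the policy is worse by at most $H^{11/8}\le\delta\Psi(y_k)$. Now take expectations and use (10) and (12). By Lemma 3 and (10), the last term satisfies

$$H\,E_k\zeta\le 2H+C\delta\big(\Psi(y_k)+q_{k-1}\big)+CH\theta\sqrt\ell .$$

Since $H\le\delta\Psi$ and $H\theta=\ell$, the lemma follows. ■

*Proof of Theorem 1:* We have $\delta^{2/3}\le\theta\le2\delta^{2/3}$, so $\theta\le1$ when $\delta_0$ is small. Let

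$$\Sigma=\sum_{k\ge0}\gamma^kE\Psi(y_k).$$

Multiply the inequality of Lemma 4 by $\gamma^k$, take expectations and sum:

$$W\le\nu^TJ^*+\sum_{k\ge1}\gamma^kE(J^*-J)(y_k)+C\delta(\Sigma+W)+CH(b+\sqrt\ell).$$

The sum on the right equals $\frac{\gamma}{1-\gamma}\,c(J)^T(J^*-J)$. By (3) it is at most $\delta\Sigma$.

To bound $\Sigma$, fix a realization of $y_k$ and of the $k$th move, and start a padded network at $y_k$ under the plan $u_k$. The comparison principle with $Z=z_k+(b+\bar M)\mathbf 1$ gives $\hat X\le f_k+2\bar M\mathbf 1$. Hence $G_{u_k}(y_k)\le q_k+C\ell^{3/2}$. Lemma 1(c) then gives $\theta\Psi(y_k)\le C(q_k+\ell\sqrt H)$, and so

$$\theta\,\Sigma\le C(W+H^{3/2}).$$

Combining these estimates,

$$W\le\nu^TJ^*+C\,\frac\delta\theta\,(W+H^{3/2})+C\sqrt\theta\,\big(1+\log(1/\theta)\big)H^{3/2}.$$

Here $\delta/\theta\le\delta^{1/3}$. Choose $\delta_0$ so small that the coefficient of $W$ on the right is at most $1/2$. Since $W$ is finite, we may solve for it:

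$$W\le\nu^TJ^*+C\delta^{1/3}\log(1/\delta)\,\nu^T\Psi .$$

Lemma 2 now gives (4). ■

*Proof of Theorem 2:* We use the following regret bound [19, Theorem 2.11]. Let $R$ be closed, convex and nonempty, and let $g_1,\dots,g_N$ be any vectors of Euclidean norm at most $B$. If $r_j$ maximizes $\sum_{i<j}g_i^Tr-\frac{\sqrt N}2\|r\|_2^2$ over $R$, then every $\bar r\in R$ satisfies

$$\sum_{j=1}^Ng_j^T(\bar r-r_j)\le\sqrt N\,\big(\|\bar r\|_2^2/2+B^2\big).$$

Take $g_j=\Phi^Tc_j$. By (6), some $j$ satisfies

$$c_j^T\Phi(\bar r-r_j)\le\tfrac\delta2H^{3/2}\le\tfrac\delta2\,c_j^T\Psi .$$

Adding $c_j^T(J^*-\Phi\bar r)\le\frac\delta2c_j^T\Psi$ gives the second condition in (3) for $J=\Phi r_j$. The first holds by feasibility, so Theorem 1 applies. ■

*Proof of Proposition 1:* Under every policy,

$$w^TX(t)\ge w^Tx-at/\sqrt H+w^TM(t).\tag{15}$$

For $t\ge1$, the variable $\xi=w^TM(t)$ has mean zero and variance at least $s^2t$. Its fourth moment is at most $Ct^2$ by (9). Hölder's inequality gives

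$$E\xi^+=\tfrac12E|\xi|\ge\frac{(E\xi^2)^{3/2}}{2(E\xi^4)^{1/2}}\ge s^3\sqrt t/C .$$

Since $w^TX(t)\ge0$, it follows that $Ew^TX(t)\ge s^3\sqrt t/C-at/\sqrt H$. Also $h^TX\ge(\min_ih_i)\,w^TX$. Integrating from $t=1$ to a small multiple of $H$ gives $J^*\ge H^{3/2}/C'$ for large $H$, which proves the first claim.

Taking expectations directly in (15) gives $J^*(x)\ge(\min_ih_i)(H\,w^Tx-aH^{3/2})$, which proves the second. ■

## VI. Proofs of the results in Sections III-C and III-D

In the next lemma, $\ell=\lceil\varepsilon^{2/3}H\rceil$ is the period of the review LP, and $\theta,\gamma$ refer to this period.

*Lemma 5:* Under the hypotheses of Theorem 3, and for suitable $C_1$, $C_2$ and $\varepsilon_0$, the vector $\bar r$ satisfies (7). Moreover, every $r$ that satisfies (7) has $\Phi r\le J^*+\delta\Psi$.

*Proof:* By the assumption on $\bar r$ and Lemma 1(b),

$$\begin{aligned}\Phi\bar r(x)-\gamma E_{x,u}\Phi\bar r(\hat X(\ell))&\le(1+\varepsilon)J^*(x)-(1-\varepsilon)\gamma E_{x,u}J^*(\hat X(\ell))+2\varepsilon H^{3/2}\\&\le G_u(x)+2\varepsilon\Psi(x).\end{aligned}$$

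Since $\varepsilon/\theta\le\varepsilon^{1/3}$, Lemma 1(c) gives

$$2\varepsilon\Psi(x)\le C_1\varepsilon^{1/3}\big(G_u(x)+\ell\sqrt H\big)$$

for a suitable $C_1$. So $\bar r$ is feasible.

Now let $r$ be feasible, and fix $x$. Apply Theorem 1 with $J=J^*$, with $\varepsilon$ in place of $\delta$, and with $\nu$ concentrated at $x$. It gives a policy $\pi$ of period $\ell$ such that

$$\hat J_\pi(x)\le J^*(x)+C\varepsilon^{1/3}\log(1/\varepsilon)\,\Psi(x).$$

In each period this policy executes a plan determined by the past. We may therefore apply (7) to the padded state and the plan of each period in turn. The remainder $\gamma^kE\Phi r(\hat X(k\ell))$ tends to zero by polynomial growth, so

$$\Phi r(x)\le(1+\eta)\hat J_\pi(x)+\frac{\eta\,\ell\sqrt H}{1-\gamma}\le(1+\eta)\hat J_\pi(x)+2\eta H^{3/2}.$$

This is at most $J^*(x)+\delta\Psi(x)$ for a suitable $C_2$. ■

*Proof of Theorem 3:* Take $\varepsilon_0$ so small that $2\varepsilon\le\delta\le\delta_0$. The proof of Theorem 2 used only three properties of $R$:

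- it is closed and convex;
- it contains $\bar r$, with $\Phi\bar r\ge J^*-\frac\delta2\Psi$;
- all its points satisfy $\Phi r\le J^*+\delta\Psi$.

By Lemma 5, the set defined by (7) has these properties. Hence one of the $N$ policies satisfies (4). Substituting $\delta=C_2\varepsilon^{1/3}\log(1/\varepsilon)$ gives (8). ■

*Proof of Proposition 2:* For these features, the coordinatewise maximum of two vectors $r,r'$ represents the pointwise maximum of $\Phi r$ and $\Phi r'$. The right side of (7) is monotone in $\Phi r$, so $R$ is closed under such maxima. It is also closed, nonempty, and bounded above in each coordinate by Lemma 5.

It follows that $R$ has a greatest element $r^*$, which is the unique optimum for every strictly positive cost vector. By Lemma 5,

$$J^*-\varepsilon\Psi\le\Phi\bar r\le\Phi r^*\le J^*+\delta\Psi .$$

Thus (3) holds for every $\nu$, and Theorem 1 gives (8). ■

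*Proof of Corollary 1:* Fix $0<\tau\le1$. Divide the integers in $[0,H/\tau]$ into consecutive intervals, where the interval starting at $t$ has $\lceil\tau\max(t,\sqrt H)\rceil$ points, except possibly the last. There are $O(\tau^{-1}\log(H/\tau))$ intervals. As features, take the indicators of all products of $n$ intervals, together with $h^Tx\cdot1\{|x|>H/\tau\}$.

If $x$ lies in a product whose lowest corner is $x^-$, then Lemma 1(a) and Proposition 1 give

$$0\le J^*(x)-J^*(x^-)\le n\tau H\max(|x|,\sqrt H)\le C'\tau\Psi(x).$$

Each event changes $h^TX$ by at most one, and the total event rate is at most one. So if $|x|>H/\tau$, then

$$|J^*(x)-H\,h^Tx|\le H^2\le\tau H|x|\le C'\tau\Psi(x).$$

Take $\tau=\varepsilon/C'$, apply Proposition 2, and use $\Psi\le C'J^*$. ■

## VII. Conclusions

In a heavily loaded Markovian network, a cost-to-go approximation with small relative error is enough to construct a policy with small relative loss. The cost vector must be aligned with the policy, as in [1], and the greedy step must also be replaced.

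The results have three limitations.

- The exponents are small and $H$ must be large. The bounds describe scaling and are not meant as numerical estimates.
- We have not addressed how to handle the constraints of (1) or (7) efficiently.
- If every station has spare capacity much larger than $H^{-1/2}$, the term $H^{3/2}$ can dominate $J^*$. The bounds then remain valid but are no longer multiplicative.

A multiplicative bound in that last regime, and in particular for the average cost criterion, remains open.
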